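# What Does the Exploratory Mean–Variance Algorithm Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EMV algorithm of Wang and Zhou (2020) is designed to learn the continuous-time mean–variance efficient portfolio. Its policy evaluation step is known to be biased, yet it performs well in their simulations. We analyze the complete algorithm. It has a conserved quantity, and for a small time step it has exactly one rest point at a given value of that quantity. As the time step vanishes, the portfolio at this point converges to a *constant dollar holding*. Over a unit horizon, the parameter meant to estimate the squared Sharpe ratio converges in every market to the positive root $2.1491\ldots$ of $(3-c)e^c=3+2c$. We then prove, without assuming that the iterates converge or stay bounded, that with small time steps and learning rates the algorithm cannot asymptotically beat the Sharpe ratio of the constant holding. This ratio matches the 28 Sharpe ratios originally reported for EMV, with a median discrepancy of about $0.02$.

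**Key words.** Reinforcement learning, mean–variance portfolio selection, temporal difference error, stochastic approximation, Sharpe ratio.

## 1 Introduction

Feedback is valuable in continuous-time mean–variance (MV) portfolio selection. Suppose the stock has Sharpe ratio $\rho>0$ and the horizon is one year. Keeping a constant dollar amount in the stock gives a terminal gain with Sharpe ratio $\rho$. The efficient strategy of Zhou and Li (2000), which reacts to current wealth, achieves $\sqrt{e^{\rho^2}-1}$.

Building on Wang, Zariphopoulou and Zhou (2020), Wang and Zhou (2020) solved an entropy-regularized version of this problem and proposed the EMV algorithm to learn its solution. The algorithm descends the mean-square temporal difference (TD) error, following Doya (2000). It reads a Gaussian policy off the fitted parameters, and it adjusts a Lagrange multiplier to meet the target return. In their simulations it generally outperforms both maximum likelihood estimation and a deep reinforcement learning method.

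Later work found a defect in the first of these steps. Descending a squared sample TD error is biased in a random environment (Baird (1995); see also Kobeissi and Bach (2022)). For a *fixed* policy, Jia and Zhou (2022a) proved that in the continuous-time limit this procedure minimizes a quadratic variation. Chen, Li and Saunders (2025) observed the failure numerically in a regime-switching MV model. Jia and Zhou (2022b) developed different algorithms, and Huang, Jia and Zhou (2024) proved convergence and a regret bound for one of that kind.

These results do not say what EMV learns, or why its simulations look so good. Its policy and its value function share parameters, so the sampling distribution moves during training. In fact, the fixed-policy theory suggests the wrong answer: minimizing the quadratic variation would send the decay rate of the fitted value function to infinity, whereas we find a finite limit.

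Our first contribution is to determine the rest points of the complete algorithm. For a small time step $\Delta$ there is exactly one, given the value of a conserved quantity. Its feedback gain is of order $\sqrt\Delta$ and its multiplier is of order $1/\sqrt\Delta$. Their product converges, leaving a constant dollar holding. We find the leading constants in closed form.

The rest point can be stable or unstable, depending on the learning rates. Our second contribution is therefore a theorem about the random iterates themselves. In any long run with small learning rates and moderate sample moments, the feedback gain is small in almost all episodes, and the sample Sharpe ratio cannot appreciably exceed $\rho$. This holds at every temperature. To our knowledge, neither result has appeared before, nor has the observation that the reported Sharpe ratios of EMV are those of a constant holding.

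Section 2 states the recursion. Section 3 finds its rest point and examines stability, and Section 4 treats the random iterates. Section 5 compares the results with the original simulations, and Section 6 concludes.

## 2 Formulation of Problem

### 2.1 The market and three benchmarks

We take the horizon to be $T=1$. Fix a volatility $\sigma>0$, a Sharpe ratio $\rho>0$, a temperature $\lambda>0$, an initial wealth $x_0$ and a target $z$ with $b:=z-x_0>0$. A negative Sharpe ratio of known sign reduces to this case by reversing the position.

Let $\Delta=1/n$, $t_i=i\Delta$ and $\tau_i=t_i+\Delta/2$. With $u_i$ dollars in the stock, discounted wealth evolves as
$$x_{i+1}=x_i+\sigma u_iY_i,\qquad 0\le i<n.$$
The normalized returns $Y_i$ are independent copies of a variable $Y$ with moments of all orders and
$$\mathbb EY=\rho\Delta+O(\Delta^2),\quad \mathbb EY^2=\Delta+O(\Delta^2),\quad \mathbb EY^3=O(\Delta^2),\quad \mathbb EY^4=3\Delta^2+O(\Delta^3).\tag{1}$$
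This covers both the exact returns of a geometric Brownian motion and their Euler approximation. The Sharpe ratio of a strategy is the mean of its gain $\Gamma=x_n-x_0$ divided by the standard deviation.

In continuous time, each of the following strategies has mean gain $b$.

- The *static* strategy $u\equiv b/(\sigma\rho)$ has Sharpe ratio $\rho$.
- The *efficient* strategy $u=\frac\rho\sigma(w-x)$, with $w=x_0+b/(1-e^{-\rho^2})$, has Sharpe ratio $\sqrt{e^{\rho^2}-1}$.
- The *optimal exploratory* policy adds Gaussian noise of variance $\frac{\lambda}{2\sigma^2}e^{\rho^2(1-t)}$ to the efficient feedback. This raises the terminal variance by $\lambda/2$ (Wang and Zhou (2020)).

### 2.2 The EMV recursion

EMV uses the value function $(x-w)^2e^{-2\phi_2(1-t)}+\theta_2t^2+\theta_1t+\theta_0$ and the policy
$$\mathcal N\Big(\sqrt{\tfrac{2\phi_2}{\lambda\pi}}\,e^{\phi_1-1/2}(w-x),\ \tfrac1{2\pi}e^{2\phi_2(1-t)+2\phi_1-1}\Big).$$
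Write
$$y=\phi_1,\quad q=\theta_2,\quad c=2\phi_2,\quad D=w-x_0,\qquad \nu=\frac{\sigma^2e^{2y-1}}{2\pi},\quad a=\sqrt{\frac{2c\nu}{\lambda}}.\tag{2}$$
We call $a$ the *feedback gain*. The optimal exploratory policy corresponds to $c=\rho^2$, $a=\rho$ and $\nu=\lambda/2$.

Let $\xi_i$ be standard normal variables, independent of each other and of the returns. The distance $D_i=w-x_i$ satisfies
$$D_{i+1}=(1-aY_i)D_i-\sqrt\nu\,e^{c(1-t_i)/2}\xi_iY_i,\qquad D_0=D.\tag{3}$$
For sequences put $\dot f_i=(f_{i+1}-f_i)/\Delta$ and $\langle f,f'\rangle=\Delta\sum_{i<n}f_if'_i$. Define
$$g_i=D_i^2e^{-c(1-t_i)},\qquad h_i=(1-t_i)g_i.$$
The TD error is $\delta_i=\dot g_i+\theta_1+2q\tau_i-\lambda y-\frac{\lambda c}2(1-t_i)$. Set
$$S_1=\langle\delta,1\rangle,\quad S_2=-\langle\delta,2\tau\rangle,\quad S_3=\big\langle\delta,\dot h+\tfrac\lambda2(1-t)\big\rangle,\quad S_4=b-\Gamma.$$
The gradients given by Wang and Zhou for $\theta_1,\theta_2,\phi_1,\phi_2$ are $S_1,-S_2,-\lambda S_1,-2S_3$, respectively. Together with their rule for $w$, they give the following update of $\theta_1$ and $\zeta=(y,q,c,D)$:
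$$\theta_1^+=\theta_1-\varepsilon\eta_0S_1,\qquad \zeta^+=\zeta+\varepsilon(\eta_1S_1,\eta_2S_2,\eta_3S_3,\eta_4S_4).\tag{4}$$
Here $\varepsilon>0$ is the overall learning rate and $\eta_0,\dots,\eta_4>0$ are arbitrary.

By EMV we mean (4), applied once after each independent episode, with a negative value of $c^+$ replaced by $0$ so that the policy remains defined. The original pseudocode repeats the gradient steps inside an episode and averages several episodes before changing $w$. We do not model these scheduling details.

The parameters $\theta_1$ and $\phi_1$ move in fixed proportion. Hence
$$J=\theta_1+(\eta_0/\eta_1)\phi_1$$
is *conserved along every sample path*. With $\Lambda=\lambda+\eta_0/\eta_1$, we may therefore write
$$\delta_i=\dot g_i-p(\tau_i),\qquad p(\tau)=\Lambda y-J+\tfrac{\lambda c}{2}\big(1+\tfrac\Delta2-\tau\big)-2q\tau.\tag{5}$$
Given $J$, the state is $\zeta$. A *rest point* is a state at which $\mathbb ES_j=0$ for all $j$, that is, an equilibrium of the mean differential equation $\zeta'=(\eta_j\mathbb ES_j)_{j=1}^4$ of stochastic approximation (Kushner and Yin (2003)).

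Throughout, $K\ge1$ is fixed, $|J|\le K$, and $\Delta$ is sufficiently small. Constants $C$ may depend on the fixed parameters and on bounds explicitly imposed, but not on $\Delta$, $\varepsilon$, $J$ or the state. Constants $C_\Delta$ may also depend on $\Delta$.

## 3 The Rest Point of EMV

### 3.1 Moments within an episode

Fix a state. Let $U=\mathbb E\Gamma^2$, $m_1=1-a\mathbb EY$ and $m_2=\mathbb E(1-aY)^2$. Minimizing over $a$ shows that
$$m_2\ge \operatorname{Var}Y/\mathbb EY^2\ge1-C\Delta.$$
From (3),
$$\mathbb E\Gamma=D(1-m_1^n),\qquad \operatorname{Var}\Gamma=D^2(m_2^n-m_1^{2n})+\nu\,\mathbb EY^2\sum_{i<n}e^{c(1-t_i)}m_2^{n-1-i}.\tag{6}$$

**Lemma 1.** *We have $a^2+\nu e^{c/2}\le CU$ and $c\le C(1+|y|+U)$. If $a\mathbb EY\le\frac12$, then also*
$$a^2D^2\le Ce^{Ca}U,\qquad |\mathbb E\Gamma|\le(\rho+C\Delta)e^{Ca}\sqrt{\operatorname{Var}\Gamma}.$$

**Proof.** By Jensen's inequality, the last term of (6) is at least $\nu e^{c/2}/C$. Since $a^2\le4\nu e^{c/2}/\lambda$, the first bound follows. Taking logarithms gives the second. For the last two, use $1-m_1^n\le na\mathbb EY$, $m_1^n\ge e^{-Ca}$ and $m_2^n-m_1^{2n}\ge na^2\operatorname{Var}(Y)\,m_1^{2n}$. ∎

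Let $\mathcal F_i$ be the history of the episode up to $t_i$. Define
$$G_i=\mathbb Eg_i,\quad H_i=\mathbb Eh_i,\quad \bar G=\max_iG_i,\quad v_i=\mathbb E\operatorname{Var}(g_{i+1}\mid\mathcal F_i),\quad \beta=c+\Delta^{-1}\ln m_2.$$
Then $\beta\ge c-C$ always, and $\beta=c+a^2-2a\rho+O(\Delta)$ when $a$ is bounded. With $Z_i=D_ie^{-c(1-t_i)/2}$, we have
$$g_{i+1}=e^{c\Delta}\big(Z_i-(aZ_i+\sqrt\nu\,\xi_i)Y_i\big)^2,\qquad \mathbb E[g_{i+1}\mid\mathcal F_i]=e^{\beta\Delta}g_i+e^{c\Delta}\nu\,\mathbb EY^2.\tag{7}$$
It follows that $\dot G_i=\dot G_0e^{\beta t_i}$. In particular $G$ is monotone, and
$$\bar G=\max(G_0,G_n)\le2D^2+2U.\tag{8}$$
Finally,
$$\mathbb ES_3=Q+\big\langle\dot G-p,\dot H+\tfrac\lambda2(1-t)\big\rangle,\qquad Q:=\Delta\sum_{i<n}\operatorname{Cov}(\dot g_i,\dot h_i).\tag{9}$$
The term $Q$ carries the quadratic variation bias identified by Jia and Zhou (2022a).

**Lemma 2.** *Suppose $\beta$ is bounded above. Then $a$ and $c$ are bounded, $G_i$ is within constant factors of $D^2+\nu t_i$, and $|\dot G_i|+|\dot H_i|\le C\bar G$. Moreover,*
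$$Q=\sum_{i<n}(1+O(\Delta))(n-1-i)\,v_i\ \ge\ \frac{a^2\bar G^2+\nu\bar G}{C\Delta}.\tag{10}$$

**Proof.** The inequalities $c\le\beta+C$ and $m_2\le e^{\beta\Delta}$ bound $c$ and $a$. The statements about $G$ and $H$ follow from (7).

For any sequence $f$, with $\tilde f_i=(1-t_i)f_i$, summation by parts gives
$$\langle\dot f,\dot{\tilde f}\rangle=\sum_{i<n}\big(n-i-\tfrac12\big)(f_{i+1}-f_i)^2-\tfrac12(f_n^2-f_0^2).\tag{11}$$
Take $f=g-G$. Then $f_0=0$, and $f_{i+1}-e^{\beta\Delta}f_i$ is a martingale difference with variance $v_i$. Thus
$$\mathbb Ef_i^2=\sum_{l<i}e^{2\beta\Delta(i-1-l)}v_l,\qquad \mathbb E(f_{i+1}-f_i)^2=v_i+(e^{\beta\Delta}-1)^2\,\mathbb Ef_i^2.\tag{12}$$
With $j=n-1-l$, the coefficient of $v_l$ in $Q$ is therefore
$$j+\tfrac12-\tfrac12e^{2\beta\Delta j}+O(\Delta^2j^2)=j(1+O(\Delta)).$$

For the lower bound, (1) gives $\operatorname{corr}(Y,Y^2)=O(\sqrt\Delta)$. Hence $\operatorname{Var}(2\alpha Y+\alpha'Y^2)\ge\alpha^2\Delta$ for all real $\alpha,\alpha'$. Conditioning on $\mathcal F_i$ and $\xi_i$ in (7) yields
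$$v_i\ge\Delta\,\mathbb E\big[Z_i^2(aZ_i+\sqrt\nu\,\xi_i)^2\big]\ge\Delta(a^2G_i^2+\nu G_i).$$
Now sum over the indices with $t_i\ge\frac12$, for which $G_i\ge\bar G/C$. ∎

### 3.2 The limiting mean field

Define $\psi_c(t)=ce^{-c(1-t)}$ and, with all integrals over $[0,1]$,
$$I(c)=\int te^{-2ct}dt,\qquad \iota(c)=4-6\,\frac{\int te^{ct}dt}{\int e^{ct}dt},$$
$$\Phi(c)=\min_{q}\frac12\int(\psi_c+2qt)^2dt=\frac{c(1-e^{-2c})}4-\frac32\Big(1-\frac{1-e^{-c}}c\Big)^2.$$
The least-squares affine fit of $\psi_c$ has intercept
$$\int(4-6t)\psi_c\,dt=(1-e^{-c})\iota(c)=\frac2c\big(3-c-(3+2c)e^{-c}\big).\tag{13}$$
We have $\iota(0)=1$ and $\iota(\infty)=-2$. Also $\iota'<0$, because $-\iota'/6$ is a variance. So $\iota$ has a unique zero $c_*$, and the signs of (13) at $2$ and $3$ give $2<c_*<3$.

At $c=c_*$, substituting $e^{-c}=(3-c)/(3+2c)$ gives
$$I=\frac{15-2c}{4(3+2c)^2},\qquad \Phi'=\frac{c(2c^2-9c+12)}{4(3+2c)^2}>0,$$
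$$\Phi''=\frac{(c-1)\big(6-(3-c)^2\big)-3}{(3+2c)^2}>0,\qquad (cI)'=e^{-2c}-I<0.\tag{14}$$
The two constants of the paper are
$$c_*=2.1491\ldots,\qquad \kappa_*=\sqrt{\frac{\Phi'(c_*)}{4I(c_*)}}=\sqrt{\frac{c_*(2c_*^2-9c_*+12)}{4(15-2c_*)}}=0.3084\ldots$$

**Lemma 3.** *Let $\Delta\to0$ and $|D|\to\infty$, with $\kappa:=a/\sqrt\Delta$ bounded and $c$ in a compact subset of $(0,\infty)$. Then, uniformly in $i$,*
$$\frac{\dot G_i}{D^2}=\psi_c(t_i)+o(1),\qquad \frac{\dot H_i}{D^2}=-\partial_c\psi_c(t_i)+o(1),\qquad \frac Q{D^4}=4\kappa^2I(c)+o(1).$$

**Proof.** Here $\nu=O(\Delta)$ and $\beta=c+o(1)$. So (7) gives $G_i/D^2=e^{-c(1-t_i)}+o(1)$ and the first two limits. With $\Theta=(1-aY)^2$, it also gives
$$e^{-2c\Delta}v_i=\operatorname{Var}(\Theta)\,\mathbb Eg_i^2+\nu\big(6\mathbb E[\Theta Y^2]-2m_2\mathbb EY^2\big)G_i+\nu^2\big(3\mathbb EY^4-(\mathbb EY^2)^2\big).$$
By (1), $\operatorname{Var}\Theta=4\kappa^2\Delta^2+O(\Delta^3)$, and the last two terms are $O(\Delta^2D^2)$. By (12), $\mathbb Eg_i^2=G_i^2+O(n\max_l|v_l|)$. Hence $\max_l|v_l|=O(\Delta^2D^4)$, and then $v_i=4\kappa^2\Delta^2G_i^2+o(\Delta^2D^4)$. Insert this into (10). ∎

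Introduce scaled coordinates by
$$y=\hat y+\tfrac12\ln\Delta,\qquad q=\hat q/\Delta,\qquad D=\hat D/\sqrt\Delta,$$
so that $\kappa^2=\sigma^2ce^{2\hat y-1}/(\lambda\pi)$. By Lemma 3, (5), (6) and (9), the vector $(\Delta\mathbb ES_1,\Delta\mathbb ES_2,\Delta^2\mathbb ES_3,\mathbb ES_4)$ converges on $\{c>0,\hat D>0\}$ to
$$\begin{aligned}
\bar S_1&=\int(\hat D^2\psi_c+2\hat qt)\,dt,&\bar S_2&=-\int2t(\hat D^2\psi_c+2\hat qt)\,dt,\\
\bar S_3&=4\kappa^2\hat D^4I(c)-\tfrac12\partial_c\int(\hat D^2\psi_c+2\hat qt)^2dt,\qquad&\bar S_4&=b-\rho\kappa\hat D.
\end{aligned}\tag{15}$$
The moment recursions are holomorphic in these coordinates, and the error estimates just used are bounds on absolute values. The convergence therefore holds locally uniformly in a complex neighborhood. By Cauchy's estimates it holds locally in $C^1$, uniformly in $|J|\le K$.

We solve $\bar S=0$ by eliminating $\hat q,c,\hat y,\hat D$ in this order, using $\bar S_2,\bar S_3,\bar S_1,\bar S_4$ respectively. The first pivot is $\partial_{\hat q}\bar S_2=-\frac43$. Eliminating $\hat q$ leaves
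$$\bar S_3=\hat D^4\big(4\kappa^2I(c)-\Phi'(c)\big),\qquad \bar S_1=\tfrac14\hat D^2(1-e^{-c})\iota(c).$$
Thus $\bar S$ has exactly one zero, at which $c=c_*$, $\kappa=\kappa_*$ and $\hat D=b/(\rho\kappa_*)$.

Since $\kappa^2$ is proportional to $ce^{2\hat y}$, the second pivot at this zero is $\hat D^4\big(4\kappa^2(cI)'/c-\Phi''\big)$, which is negative by (14). The equation $\bar S_3=0$ then defines $c$ locally as a function of $\hat y$ alone, with positive derivative. The third pivot is therefore negative, because $\iota'(c_*)<0$. The fourth is $-\rho\kappa_*$. We have shown that, in this ordering,
$$\text{all leading principal minors of }-\nabla\bar S\text{ at its zero are positive.}\tag{16}$$

### 3.3 Identification of the rest point

**Theorem 1.** *For all sufficiently small $\Delta$ and every $|J|\le K$, EMV has exactly one rest point. As $\Delta\to0$, uniformly in $J$,*
$$2\phi_2\to c_*,\qquad \frac a{\sqrt\Delta}\to\kappa_*,\qquad \sqrt\Delta\,(w-x_0)\to\frac{b}{\rho\kappa_*},\qquad \frac\nu\Delta\to\frac{\lambda\kappa_*^2}{2c_*}.$$
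*The corresponding portfolio has mean terminal wealth $z$ and satisfies*
$$\max_{i<n}\mathbb E\Big(u_i-\frac b{\sigma\rho}\Big)^2\to0.$$
*Its Sharpe ratio converges to $\rho$.*

**Proof.** By (16) and the $C^1$ convergence, there is exactly one rest point in a fixed small neighborhood of the zero of $\bar S$, in scaled coordinates. It remains to show that *every* sequence of rest points with $\Delta\to0$ and $|J|\le K$ converges to that zero.

The equations $\mathbb ES_1=\mathbb ES_2=0$ say that $p$ is the least-squares affine fit of $\dot G$ at the points $\tau_i$. Since $\dot G_i=\dot G_0e^{\beta t_i}$, its intercept is $(G_n-G_0)\iota_\Delta(\beta)$, where
$$\iota_\Delta(\beta)=1-\frac6{1-\Delta^2}\Big(\frac{\sum_i\tau_ie^{\beta\tau_i}}{\sum_ie^{\beta\tau_i}}-\frac12\Big).$$
This function is decreasing and converges locally uniformly to $\iota$. By (5), (9) and (6), a rest point satisfies
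$$\Lambda y+\tfrac{\lambda c}2\big(1+\tfrac\Delta2\big)-J=(G_n-G_0)\,\iota_\Delta(\beta),\tag{17}$$
$$Q=-\langle\dot G-p,\dot H\rangle,\tag{18}$$
$$D(1-m_1^n)=b.\tag{19}$$
The last equation forces $a>0$, and hence $c>0$.

*Step 1: $\beta$ is bounded.* Otherwise $\beta\to\infty$ along a subsequence. Eventually $\iota_\Delta(\beta)\le-1$ and $G_n\ge e^\beta G_0\ge2G_0$. Also $G_n\ge m_2^nD^2\ge D^2/C$. Thus (17) gives $\Lambda y+\lambda c/2\le K-D^2/C$, and by (2),
$$a^2\le Cc\,e^{-\lambda c/\Lambda}e^{-D^2/C}.$$
So $a$ is bounded. Then $c=\beta+O(1)\to\infty$, and the same inequality gives $a\to0$. But (19) gives $D\ge1/(Ca)$. Hence $a^2\le Ce^{-1/(Ca^2)}$, which is impossible for small $a>0$.

*Step 2: the gain vanishes.* On $[0,1]$, the function $e^{\beta t}$ is within $C\beta^2$ of an affine function. Hence $\dot G-p$ has norm at most $C\beta^2|G_n-G_0|$. Lemma 2 and (18) now give
$$a^2\bar G+\nu\le C\Delta\beta^2|G_n-G_0|\le C\Delta\bar G.\tag{20}$$
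So $a^2\le C\Delta$, and (19) gives $aD\to b/\rho$ and $D\to\infty$. Since $\bar G\le C(D^2+\nu)$, we also get $\nu\le C\Delta D^2$. Consequently $\beta-c\to0$ and $(G_n-G_0)/D^2=1-e^{-c}+o(1)$.

*Step 3: $c\to c_*$.* As $c$ is bounded, $\nu=\lambda a^2/(2c)$ lies between $1/(CD^2)$ and $D^2$. The left side of (17) is therefore $O(\ln D)$. Dividing by $D^2$ shows that every limit point of $c$ solves $(1-e^{-c})\iota(c)=0$, so it is $0$ or $c_*$.

Suppose $c\to0$ along a subsequence. Then $\iota_\Delta(\beta)\to1$, so $|G_n-G_0|\le C\ln D$, and (20) gives $\nu\le C\ln D$. By (7),
$$G_n-G_0=(e^\beta-1)e^{-c}D^2+O(\nu),$$
so $|\beta|\le CD^{-2}\ln D$. The middle expression in (20) then tends to zero. This is a contradiction, because $a^2\bar G\ge a^2D^2/C$ is bounded away from zero.

*Step 4: the other coordinates.* Lemma 3 now applies. The function $p/D^2$ converges to the affine fit of $\psi_{c_*}$, which by (13) is also its best fit by a multiple of $t$. Dividing (18) by $D^4$ gives $4\kappa^2I(c_*)\to\Phi'(c_*)$, so $\kappa\to\kappa_*$. The convergence of $\hat y$, $\hat D$ and $\hat q$ follows from (2), (19) and the slope of $p$. This proves uniqueness and the four limits.

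Finally, $\sigma u_i=aD+a(D_i-D)+\sqrt\nu\,e^{c(1-t_i)/2}\xi_i$. Formula (6), stopped at step $i$, bounds $\mathbb E(D_i-D)^2$ uniformly. This gives the convergence of $u_i$. Formula (6) also gives $\operatorname{Var}\Gamma\to b^2/\rho^2$. ∎

The theorem has three features worth noting. First, EMV treats $2\phi_2$ as its estimate of $\rho^2$. The limit of this estimate does not depend on the market, the target, the temperature or the initialization. At rest, the algorithm ascribes to every stock a Sharpe ratio of about $\sqrt{c_*}=1.47$.

Second, the proof explains where $c_*$ comes from. The bias $Q$ has relative size $a^2/\Delta$, so it can be balanced only if $a=O(\sqrt\Delta)$. The mean constraint then makes $w$ large. The conservation law ties the intercept of $p$ to the logarithm of the gain, so the intercept is negligible compared with $w^2$. Only one positive decay rate has an affine fit passing through the origin.

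Third, the multiplier conceals the loss of feedback. The target is met exactly and the variance is moderate, so the algorithm appears to have succeeded.

### 3.4 Stability

**Theorem 2.** *Fix $\eta_0,\dots,\eta_4$. For all sufficiently small $\Delta$ and every $|J|\le K$:*

*(a) the mean differential equation is linearly unstable at the rest point;*

*(b) the rates can be changed, keeping $\eta_0/\eta_1$ and hence the rest point fixed, so that this point is locally exponentially stable.*

**Proof.** In scaled coordinates, the Jacobian at the rest point is
$$\operatorname{diag}\big(\eta_1\Delta^{-1},\eta_2,\eta_3\Delta^{-2},\eta_4\Delta^{1/2}\big)\,\big(\nabla\bar S+o(1)\big).$$
By (15), $\partial_{\hat y}\bar S_1=0$, while $\partial_c\bar S_1>0$ and $\partial_{\hat y}\bar S_3>0$. The sum of the principal minors of order two is therefore
$$-\eta_1\eta_3\Delta^{-3}\big(\partial_c\bar S_1\,\partial_{\hat y}\bar S_3+o(1)\big)<0.$$
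This sum is a coefficient of the characteristic polynomial. A real monic polynomial with all roots in the closed left half-plane has nonnegative coefficients, so (a) follows.

For (b) we use the theorem of Fisher and Fuller (1958); see also Ballantine (1970). If all leading principal minors of a real matrix $A$ are positive, there is a positive diagonal matrix $P$ such that all eigenvalues of $PA$ are positive. By (16), it applies to $-(\nabla\bar S+o(1))$ after reordering the coordinates. ∎

Tuning the rates in this way can stabilize the algorithm, but the portfolio it stabilizes is the one in Theorem 1. Part (a) leaves open the possibility that a run which never settles does better. We exclude this next.

## 4 Performance of the Random Iterates

Run (4) for $N$ episodes. A subscript $k$ now refers to episode $k$. Let $\bar\Gamma_N$ be the sample mean of $\Gamma_0,\dots,\Gamma_{N-1}$, and let $SR_N$ be its ratio to their sample standard deviation.

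**Theorem 3.** *For every $K\ge1$ and $\gamma>0$ there is $\Delta_0>0$ with the following property. Fix $\Delta\le\Delta_0$, and let $\varepsilon\to0$ and $\varepsilon N\to\infty$. Then, uniformly over all initial parameters with $|J|\le K$,*
$$\mathbb P\Big(\frac1N\sum_{k<N}\Gamma_k^2\le K\ \text{ and }\ \#\{k<N:a_k>\gamma\}>\gamma N\Big)\to0,\tag{21}$$
$$\mathbb P\big(K^{-1}\le\bar\Gamma_N\le K\ \text{ and }\ SR_N>\rho+\gamma\big)\to0.\tag{22}$$

Since $J$ is conserved, the theorem also applies to any window of $N$ consecutive episodes, however much training precedes it.

The proof uses the standard drift method for bounding occupation times (Meyn and Tweedie (2009)). The task is to construct a test function that works without any bound on the iterates. Put
$$W=1+\min(U,1/\varepsilon),\qquad \mathcal K_L=\{\zeta:\ |y|\le L,\ 0\le c\le L,\ |D|\le L\}.$$
The coordinate $q$ is unrestricted in $\mathcal K_L$. When $|q|$ is large, $y$ leaves this set quickly. Otherwise the bias $Q$ drives $c$ out of it.

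**Lemma 4.** *Let $L\ge1$ and $\gamma\in(0,1)$. For each sufficiently small $\Delta$ there is a bounded function $F\ge0$ with the following property. For all sufficiently small $\varepsilon$ and every state $\zeta$, there is a random variable $X$, determined by $\zeta$ and the next episode, such that*
$$X\le\frac{F(\zeta^+)-F(\zeta)}\varepsilon,\qquad \mathbb EX\ge\mathbf 1_{\mathcal K_L}(\zeta)-3\gamma W,\qquad \mathbb EX^2\le\frac{C_\Delta W}\varepsilon.$$

**Proof.** Suppose $|D|\le L+1$. Summation by parts, (5), (8) and Lemma 1 give
$$\mathbb E|S_1-q|\le C(1+|y|+U),\quad \mathbb E|S_2|\le C(1+|y|+|q|+U),\quad \mathbb E|S_4|\le C(1+U).\tag{23}$$

*Step 1: large $|q|$.* Take $s>0$ with $s':=6s/\gamma\le1$, and take $R\ge L/s$. Let $f_1$ be the continuous function that vanishes to the left of $-2s$, has slope $1$ on $[-2s,2s]$, and then has slope $-\gamma$ until it reaches zero, where it stays. Thus $0\le f_1\le s'$, and $f_1$ is supported in $[-s',s']$.

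Let $\chi_1(q)$ equal $0$ for $|q|\le R/2$ and $1$ for $|q|\ge R$. Let $\chi_2(D)$ equal $1$ for $|D|\le L$ and $0$ for $|D|\ge L+1$. Both are linear in between. Define
$$F_1=\eta_1^{-1}f_1(y/q)\chi_1(q)\chi_2(D),\qquad X_1=\mathbf 1_{\{F_1(\zeta)>0\}}\frac{F_1(\zeta^+)-F_1(\zeta)}\varepsilon.$$
Note that $F_1>0$ on $\mathcal K_L\cap\{|q|\ge R\}$, where $|y/q|\le s$.

Suppose $F_1(\zeta)>0$. Then $|y|\le s'|q|$, $|q|\ge R/2$, and (23) holds. Split the update into four successive moves.

1. Replace $y$ by $y+\varepsilon\eta_1q$. This increases $y/q$ by $\varepsilon\eta_1$. If $\varepsilon\eta_1\le s$, the change in $F_1$ equals $\varepsilon$ on $\mathcal K_L\cap\{|q|\ge R\}$. It always lies in $[-\gamma\varepsilon,\varepsilon]$.
2. Complete the update of $y$. This changes $F_1$ by at most $\varepsilon|S_1-q|/|q|$ in absolute value.
3. Update $q$. The absolute change is at most $Cs'|q^+-q|/|q|$. If $|q^+-q|\le|q|/2$, this follows from $|\partial_qF_1|\le Cs'/|q|$. Otherwise it follows from $F_1\le Cs'$.
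4. Update $D$. The absolute change is at most $Cs'\varepsilon|S_4|$.

By (23), the last three moves contribute at most $C\varepsilon(s'+R^{-1})(1+U)$ in expected absolute value. When $U>1/\varepsilon$, we use instead $|X_1|\le Cs'/\varepsilon\le Cs'W$. For small $\varepsilon$ such states lie outside $\mathcal K_L$, because $U$ is bounded there. Thus at every state
$$\mathbb EX_1\ge\mathbf 1_{\mathcal K_L\cap\{|q|\ge R\}}-\gamma-C(s'+R^{-1})W.$$
This $C$ does not depend on $s$ or $R$. Fix them, independently of $\Delta$, so that $C(s'+R^{-1})\le\gamma$. The same estimates give $\mathbb E|X_1|\le CW$ and $|X_1|\le C/\varepsilon$, so $\mathbb EX_1^2\le CW/\varepsilon$.

*Step 2: bounded $|q|$.* Let $\chi_3(y,q,D)$ be a smooth cutoff with values in $[0,1]$. It equals $1$ when $|y|,|D|\le L$ and $|q|\le R$, and it is supported in this box enlarged by $1$. On its support, $\nu$ is bounded above and away from zero. So (9) and Lemma 2 give a constant $C_1$ such that, for small $\Delta$,
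$$\eta_3\,\mathbb ES_3\ge\frac1{C_1\Delta}\qquad\text{when }0\le c\le L+1.\tag{24}$$

We also need an upper bound for very large $c$. In (11) with $f=g$, the terms in $g_n^2$ cancel, and
$$\langle\dot g,\dot h\rangle\le-g_ng_{n-1}+C_\Delta\sum_{i<n}g_i^2.$$
If $\beta\ge0$, then $g$ is a nonnegative submartingale by (7). Hence $\mathbb Eg_i^2\le\mathbb Eg_{n-1}^2$ for $i<n$, while $\mathbb E[g_ng_{n-1}]\ge e^{\beta\Delta}\mathbb Eg_{n-1}^2$. Since $\beta\ge c-C$, there is $c_\Delta\ge L+1$ such that $\mathbb E\langle\dot g,\dot h\rangle\le0$ for $c\ge c_\Delta$. The other terms of $S_3$ are controlled by summation by parts and (8). On the support of $\chi_3$ we obtain
$$\mathbb ES_3\le C(1+c)(1+U)\qquad\text{when }c\ge c_\Delta.\tag{25}$$

Choose a smooth, compactly supported $f_2:\mathbb R\to[0,L+2]$ that is nondecreasing on $(-\infty,L+1]$, has slope $1$ on $[0,L]$, is constant on $[L+1,c_\Delta]$, and satisfies $-1/(1+c)\le f_2'\le0$ beyond $c_\Delta$. This is possible because $\int^\infty dc/(1+c)=\infty$. Set $F_2=C_1\Delta f_2(c)\chi_3$.

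Define $X_2$ from $F_2$ as $X_1$ was defined from $F_1$, but using the update before a negative $c^+$ is replaced by $0$. That replacement can only increase $F_2$. On the compact support of $F_2$ we have $\mathbb ES_j^2\le C_\Delta$, and $U\le1/\varepsilon$ for small $\varepsilon$. Taylor's formula and (23)–(25) give
$$\mathbb EX_2\ge\mathbf 1_{\mathcal K_L\cap\{|q|\le R\}}-C\Delta W-C_\Delta\varepsilon,\qquad \mathbb EX_2^2\le C_\Delta.$$

Take $\Delta$ and then $\varepsilon$ so small that $C\Delta+C_\Delta\varepsilon\le\gamma$. Put $F=F_1+F_2$ and $X=X_1+X_2$. The first inequality of the lemma holds because a nonnegative function cannot decrease from a state where it vanishes. ∎

**Proof of Theorem 3.** Write $\mathbb E_k$ for expectation given the episodes before episode $k$, and put $A_k=\sum_{l<k}W_l$. Then $A_N\ge N$. All $o_{\mathbb P}$ terms below are for fixed $\Delta$ and are uniform in the initial parameters.

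*Step 1: a law of large numbers.* If $X_k$ is determined by the end of episode $k$ and $\mathbb E_kX_k^2\le C_\Delta W_k/\varepsilon$, then
$$\sum_{k<N}(X_k-\mathbb E_kX_k)=o_{\mathbb P}(A_N).\tag{26}$$
Indeed, $A_{k+1}$ is known before episode $k$. The martingale with increments $(X_k-\mathbb E_kX_k)/(N+A_{k+1})$ has second moment at most
$$\frac{C_\Delta}\varepsilon\,\mathbb E\sum_k\frac{W_k}{(N+A_{k+1})^2}\le\frac{C_\Delta}{\varepsilon N}\to0.$$
By Doob's inequality, its maximal absolute value tends to zero in probability. Summation by parts bounds the left side of (26) by $2(N+A_N)$ times that maximum.

*Step 2: sample moments control $A_N$.* By (3), $\Gamma$ lies in the span of finitely many fixed monomials in the $Y_i$ and $\xi_i$. Equivalence of norms on this space gives $\mathbb E\Gamma^4\le C_\Delta U^2$ at every state.

Apply the inequality $\min(x,m)\ge x-x^2/(4m)$ with $x=\Gamma^2/\max(1,\varepsilon U)$ and $m=C_\Delta/\varepsilon$. It yields
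$$\mathbb E\min(\Gamma^2,C_\Delta/\varepsilon)\ge\tfrac34(W-1).$$
These truncated variables satisfy the hypothesis of (26), so
$$\tfrac34(A_N-N)\le\sum_{k<N}\Gamma_k^2+o_{\mathbb P}(A_N).$$
Both events in the theorem lie in $\mathcal E=\{\sum_k\Gamma_k^2\le BN\}$, where $B=K^2(1+\rho^{-2})$. On $\mathcal E$, outside an event of vanishing probability, we conclude that $A_N\le B'N$ with $B'=2(1+B)$.

*Step 3: few episodes have an appreciable gain.* Fix $a_0>0$ and $\gamma'\in(0,1)$, and put $M=B'/\gamma'$. Call an episode *exceptional* if $U_k>M$ or $a_k>a_0$. For $\varepsilon<1/M$, at most $A_N/M$ episodes have $U_k>M$.

Consider a state with $U\le M$ and $a>a_0$. Lemma 1 bounds $a$, $\nu$ and $|D|$. It also gives $a_0^2\le2c\nu/\lambda\le CMce^{-c/2}$, which bounds $c$. Then $\nu=\lambda a^2/(2c)$ is bounded away from zero. All such states therefore lie in one set $\mathcal K_L$, with $L$ independent of $\Delta$.

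Apply Lemma 4 with this $L$ and with $\gamma'/(3B')$ in place of $\gamma$. Summing over episodes and using (26), we get
$$\#\{k<N:\zeta_k\in\mathcal K_L\}\le\frac{\gamma'}{B'}A_N+\frac{\sup F}\varepsilon+o_{\mathbb P}(A_N).$$
Since $1/\varepsilon=o(N)$, at most $3\gamma'N$ episodes are exceptional on $\mathcal E$, outside an event of vanishing probability. Taking $a_0\le\gamma$ and $3\gamma'\le\gamma$ proves (21).

*Step 4: the Sharpe ratio.* Put $\ell(x)=x/\sqrt{1+x^2}$. By Lemma 1, if $a_0$ and $\Delta$ are small enough, every nonexceptional episode satisfies
$$|\mathbb E_k\Gamma_k|\le\ell(\rho+\gamma/2)\sqrt{U_k}.$$
In these episodes $\Gamma_k$ and $\Gamma_k^2$ have conditional variances at most $C_\Delta$. Their sums therefore differ from the sums of their conditional means by $o_{\mathbb P}(N)$. Applying the Cauchy–Schwarz inequality separately to the two kinds of episodes gives
$$\sum_{k<N}\Gamma_k\le\Big(\ell(\rho+\gamma/2)+\sqrt{3\gamma'}\Big)\Big(N\sum_{k<N}\Gamma_k^2\Big)^{1/2}+o_{\mathbb P}(N).$$
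On the event in (22) we have $\sum_k\Gamma_k^2\ge N/K^2$. Hence
$$\ell(SR_N)\le\ell(\rho+\gamma/2)+\sqrt{3\gamma'}+o_{\mathbb P}(1).$$
Choosing $\sqrt{3\gamma'}<\ell(\rho+\gamma)-\ell(\rho+\gamma/2)$ proves (22). ∎

The constant $\rho$ in (22) cannot be lowered. Start at the rest point. For fixed $\varepsilon N$, the usual differential equation approximation keeps the iterates near it with probability tending to one as $\varepsilon\to0$. The same then holds if $\varepsilon N\to\infty$ slowly enough. Along such runs $\bar\Gamma_N\to b$, and $SR_N$ tends to the Sharpe ratio of the rest point, which approaches $\rho$ as $\Delta\to0$.

The bound is caused by the learning rule. The policy class contains the optimal exploratory policy, whose continuous-time Sharpe ratio approaches $\sqrt{e^{\rho^2}-1}$ as $\lambda\to0$. Theorem 3 nevertheless holds for every $\lambda>0$.

## 5 Comparison with the Reported Simulations

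Table 1 in the May 2019 arXiv version of Wang and Zhou (2020) reports the Sharpe ratio of EMV in 28 markets, with $\Delta=1/252$, $\lambda=2$, $b=0.4$ and an interest rate of $2\%$. We reproduce those values below. In parentheses is the limit given by Theorem 1, namely $|\mu-0.02|/\sigma$, where $\mu$ is the mean return of the stock. No parameter has been fitted.

| $\mu$ | $\sigma=10\%$ | $\sigma=20\%$ | $\sigma=30\%$ | $\sigma=40\%$ |
|---|---|---|---|---|
| $-50\%$ | 5.107 (5.200) | 2.606 (2.600) | 1.682 (1.733) | 1.385 (1.300) |
| $-30\%$ | 3.039 (3.200) | 1.598 (1.600) | 0.992 (1.067) | 0.839 (0.800) |
| $-10\%$ | 1.218 (1.200) | 0.625 (0.600) | 0.380 (0.400) | 0.287 (0.300) |
| $0\%$ | 0.180 (0.200) | 0.123 (0.100) | 0.092 (0.067) | 0.070 (0.050) |
| $10\%$ | 0.769 (0.800) | 0.395 (0.400) | 0.300 (0.267) | 0.202 (0.200) |
| $30\%$ | 2.785 (2.800) | 1.387 (1.400) | 0.921 (0.933) | 0.716 (0.700) |
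| $50\%$ | 4.772 (4.800) | 2.350 (2.400) | 1.583 (1.600) | 1.174 (1.200) |

The discrepancy is below $0.1$ in 27 cases and is $0.161$ in the remaining one. Neither of the other benchmarks fits. The efficient Sharpe ratios for $|\rho|=1.2$, $2.4$ and $3.2$ are about $1.8$, $18$ and $167$. The optimal exploratory policy has terminal variance at least $\lambda/2=1$, so its Sharpe ratio never exceeds $0.4$.

This comparison is evidence that the limit is informative at daily frequency. It is not a theorem about those particular runs. Our results are asymptotic, we have not computed $\Delta_0$, and we have not rerun the original implementation.

## 6 Conclusions

We have analyzed EMV with its value function, policy and multiplier all moving together. Given its conserved quantity, the algorithm has a unique rest point for small time steps. In the limit, this point describes a constant dollar holding, and its estimate of $\rho^2$ is a universal constant. Runs that do not converge obey the same bound on the Sharpe ratio.

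These findings concern the implemented recursion. The solution of the exploratory MV problem and the policy improvement theorem of Wang and Zhou are unaffected, as are the later algorithms based on martingale conditions.

The results also suggest a simple test for any dynamic MV learner. Meeting the target and outperforming an estimation-based strategy do not show that a feedback policy has been learned, because a growing multiplier can compensate for a vanishing gain. The constant dollar holding should be reported as a benchmark. An explicit rate in Theorem 3, and a description of the long-run motion when the rest point is unstable, remain open.
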